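\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tn}{\widehat{\mathscr{T}}_n}
\newcommand{\cvd}{\stackrel{\mathscr{D}}{\rightarrow}}

\begin{document}

\begin{center}
{\Large \textbf{Limits of the normal approximation for a generalized maximum mean discrepancy test}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} Balogoun, Nkiet and Ogouyandjou weighted an estimator of the generalized maximum mean discrepancy so that it can be studentized and compared with normal quantiles. We determine how far this calibration can be extended by choosing the weights and a bounded kernel $K$ that separates points. Whatever the choice, it holds uniformly over the null distributions with density at most $M_n$, relative to a given non-Dirac probability measure, only if $M_n=o(\sqrt n)$. Gaussian kernels attain this threshold for Lebesgue measure on $[0,1]^d$, $d\geq2$. The calibration holds at every non-Dirac null distribution if and only if $K(x,y)\geq\min\{K(x,x),K(y,y)\}$ for all $x,y$. Adding a bounded term $g(x)+g(y)$ to a Gaussian kernel on $[0,1]^d$, which leaves the discrepancy unchanged, can achieve this if and only if $d\leq2$. For a Gaussian kernel on $\mathbb{R}^d$ and alternating weights, the asymptotic type I error can be arbitrarily close to $1$.

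\bigskip

\noindent\textbf{AMS subject classifications: }62E20, 62G10, 46E22.

\noindent\textbf{Key words:} Asymptotic normality; Generalized maximum mean discrepancy; Degeneracy; Equilibrium measure; Peano curve.

\section{Introduction}

\noindent The usual estimator of the squared maximum mean discrepancy (MMD) of Gretton et al. (2012) has a non-normal null limit. Ahmad (1993) showed, for goodness-of-fit statistics, that weighting the cross-product terms produces a normal limit. This device was carried over to the MMD by Makigusa and Naito (2020), to the generalized maximum mean discrepancy (GMMD) of several distributions by Balogoun et al. (2021), and to independence testing by Manfoumbi Djonguet et al. (2022). For the GMMD, the null variance is a multiple of $\nu^2(P)$, the variance under the common distribution $P$ of its own kernel mean embedding. The resulting test therefore rests on $\nu(P)$ being positive and not too small. Balogoun et al. (2021) do not examine this point, and Br\"uck et al. (2023, Assumption 2) assume positivity for a related statistic. Wei et al. (2025) studied a different degeneracy, that of the unweighted estimator. Distributions with $\nu(P)=0$ are classical in potential theory, since minimizers of the energy have this property (see Bilyk et al. (2021), Theorem 2.14). However, a minimizer may be a Dirac mass, so one could hope to avoid the difficulty by choosing the kernel well or by restricting $P$.

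In this paper, we find the limits of both remedies. For every bounded kernel, the infimum of $\nu$ over the densities bounded by $M$ is $O(1/M)$. We deduce that no admissible weights give uniform normality beyond $M=o(\sqrt n)$. Smooth radial kernels with negative radial derivative attain both orders on $[0,1]^d$, $d\geq 2$. We also characterize the kernels for which normality holds at every non-Dirac null distribution, and we show that their existence is a question about space-filling curves. To our knowledge, these questions have not been treated before. Section 2 describes the statistic, Section 3 states the results, and Section 4 contains the proofs.

\section{The weighted statistic and its null variance}

\noindent Let $\mathcal{X}$ be a metric space and $\mathcal{H}$ a separable real Hilbert space. We consider a fixed kernel of the following form.

\bigskip
\noindent$(\mathscr{A}_1):$ $K(x,y)=\langle\varphi(x),\varphi(y)\rangle+g(x)+g(y)$, where $\varphi:\mathcal{X}\to\mathcal{H}$ and $g:\mathcal{X}\to\mathbb{R}$ are bounded and measurable, and $\varphi$ is injective.
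\bigskip

\noindent Reproducing kernels correspond to $\varphi(x)=K(x,\cdot)$ and $g=0$. Injectivity means that the MMD separates Dirac masses. The GMMD of $\mathbb{P}_1,\dots,\mathbb{P}_s$, with $s\geq2$ and proportions $\rho_\ell$, is given by
\[
\mathrm{GMMD}^2=\sum_{j=1}^s\sum_{\ell\neq j}\rho_\ell\,\Big\Vert\int\varphi\,d\mathbb{P}_j-\int\varphi\,d\mathbb{P}_\ell\Big\Vert^2 .
\]
It does not depend on $g$ (see Sejdinovic et al. (2013) on equivalent kernels). So $g$ is a further tuning parameter, and allowing it strengthens our negative results.

Consider independent i.i.d. samples of sizes $n_1,\dots,n_s$. We pool them as $Z_1,\dots,Z_n$, denote by $I_j$ the set of indices of the $j$th sample, and put $\pi_j=n_j/n$. If $Z_a$ is the $i$th observation of the $j$th sample, it receives the weight $k_a=k_{i,n_j}$. The next two assumptions are implied by those of Balogoun et al. (2021).

\bigskip
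\noindent$(\mathscr{A}_2):$ $\pi_j\to\rho_j\in]0,1[$ as $n\to+\infty$, for each $j$.

\medskip
\noindent$(\mathscr{A}_3):$ The $k_{i,r}$ are uniformly bounded and, as $r\to+\infty$,
\[
\sum_{i=1}^rk_{i,r}=r+O(1),\qquad \frac1r\sum_{i=1}^rk_{i,r}^2\to k^2>1.
\]

\noindent The standard choice is the alternating weights $k_{i,r}=1+(-1)^i\gamma$, $\gamma\in]0,1]$. The estimator is
\begin{align*}
\Tn=\sum_{j=1}^s\sum_{\ell\neq j}\pi_\ell\bigg\{&\frac1{n_j^2}\sum_{a,b\in I_j}K(Z_a,Z_b)+\frac1{n_\ell^2}\sum_{a,b\in I_\ell}K(Z_a,Z_b)\\
&-\frac2{n_jn_\ell}\sum_{a\in I_j}\sum_{b\in I_\ell}k_aK(Z_a,Z_b)\bigg\}.
\end{align*}

\noindent\textbf{Definition 1.} \textsl{The potential of a probability measure $P$ is $u_P(x)=\int K(x,y)\,dP(y)$. We denote by $\nu(P)$ the standard deviation of $u_P(Z)$ when $Z\sim P$, and we call $P$ degenerate if $\nu(P)=0$.}

\bigskip

\noindent We write $\Sigma_P$ for the covariance operator of $\varphi(Z)$. It vanishes only if $P$ is a Dirac mass. ``Under $P$'' means that $\mathbb{P}_1=\dots=\mathbb{P}_s=P$. Under $P$, Theorem 1 of Balogoun et al. (2021) gives $\sqrt n\,\Tn$ the limit $\mathcal{N}(0,\alpha^2\nu^2(P))$, where\footnote{Remark 1 and Proposition 2 of the March 2020 preprint carry a second factor $4$. The value used here is the one that follows from its Theorem 1.}
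\[
\alpha^2=4(k^2-1)\sum_{j=1}^s\rho_j^{-1}(1-\rho_j)^2 .
\]
Let $\alpha_n$ be $\alpha$ with $\pi_j$ in place of $\rho_j$. Let $\widehat\nu_j^2$ be the empirical variance, with divisor $n_j$, of the numbers $n^{-1}\sum_{b=1}^nK(Z_a,Z_b)$, $a\in I_j$, and put $\widehat\nu^2=\sum_j\pi_j\widehat\nu_j^2$. This is their estimator of $\nu^2$, and the test rejects for large values of
\[
S_n=\frac{\sqrt n\,\Tn}{\alpha_n\widehat\nu}.
\]
If $\widehat\nu=0$, we set $S_n=+\infty$, $0$ or $-\infty$ according to the sign of $\Tn$.

\section{Range of validity of the normal approximation}

\noindent Assumptions $(\mathscr{A}_1)$ to $(\mathscr{A}_3)$ are in force in all the statements. The first one shows that studentization does not compensate for degeneracy.

\begin{prop}\label{p1}
(i) If $\sqrt n\,\nu(P_n)\to+\infty$, then $S_n\cvd\mathcal{N}(0,1)$ under $P_n$.

\noindent(ii) If $P$ is not a Dirac mass, then $S_n\cvd\mathcal{N}(0,1)$ under $P$ if and only if $\nu(P)>0$.
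\end{prop}

\noindent We first try to keep $\nu$ large by bounding the density. Fix a probability measure $\lambda$ on $\mathcal{X}$ which is not a Dirac mass. For $M\geq1$, let $\mathscr{P}_M$ be the set of probability measures $P\leq M\lambda$, and put
\[
\Delta_n(M)=\sup_{P\in\mathscr{P}_M}\ \sup_{t\in\mathbb{R}}\big|P^{\otimes n}(S_n\leq t)-\Phi(t)\big|,
\]
where $\Phi$ is the standard normal distribution function. Let $\kappa=\sup_xK(x,x)-2\inf_xg(x)$, so that $\kappa=\Vert K\Vert_\infty$ when $g=0$. The following obstruction requires no continuity of $K$ and no structure on $\mathcal{X}$.

\begin{thm}\label{t2}
(i) For every $M>1$,
\[
\inf_{P\in\mathscr{P}_M}\nu(P)\leq\frac{\kappa}{4(M-1)}.
\]
(ii) If $\Delta_n(M_n)\to0$, then $M_n=o(\sqrt n)$.
\end{thm}

\noindent Both orders are optimal, and Gaussian kernels attain them.

\begin{thm}\label{t3}
Let $\mathcal{X}=[0,1]^d$ with $d\geq2$, let $\lambda$ be Lebesgue measure, and let $K(x,y)=\psi(|x-y|^2)$, where $\psi$ is of class $C^3$ and $\psi'<0$ on $[0,d]$. There is $c>0$, depending only on $\psi$ and $d$, such that $\nu(P)\geq c/M$ for all $M\geq 1$ and $P\in\mathscr{P}_M$. Consequently,
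\[
\Delta_n(M_n)\to0\quad\Longleftrightarrow\quad M_n=o(\sqrt n).
\]
The same conclusions hold for $d=1$ and $K(x,y)=\min(x,y)+(1+x)(1+y)$.
\end{thm}

\noindent\textbf{Remark 1.} On the cube, $\Delta_n(M)$ is unchanged if only positive $C^\infty$ densities bounded by $M$ are allowed, because these are dense in $\mathscr{P}_M$ in total variation.

\bigskip

\noindent We now give up uniformity and ask for normality at each null distribution. Call $K$ \textsl{regular} if $S_n\cvd\mathcal{N}(0,1)$ under every $P$ which is not a Dirac mass.

\begin{thm}\label{t4}
(i) $K$ is regular if and only if
\begin{equation}\label{min}
K(x,y)\geq\min\{K(x,x),K(y,y)\}\qquad\text{for all }x,y\in\mathcal{X}.
\end{equation}
(ii) Given $\varphi$, some bounded measurable $g$ makes $K$ regular if and only if $\varphi(\mathcal{X})$ lies in the range of a curve $\Gamma:[0,1]\to\mathcal{H}$ which is H\"older continuous with exponent $1/2$.

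\noindent(iii) Let $\mathcal{X}=[0,1]^d$ and $\beta\in]0,2]$. Suppose that $\Vert\varphi(x)-\varphi(y)\Vert^2$ lies between two positive multiples of $|x-y|^\beta$. Then such a $g$ exists if and only if $d\leq\beta$.
\end{thm}

\noindent\textbf{Remark 2.} The kernel $\min(x,y)$ on $[0,1]$, whose MMD is the $L^2$ distance between distribution functions, satisfies (\ref{min}) with equality. No kernel with constant diagonal satisfies (\ref{min}). On the cube, a Laplace kernel ($\beta=1$) can be made regular exactly when $d=1$, and a Gaussian kernel ($\beta=2$) exactly when $d\leq2$. For $d=2$, our function $g$ is built from the inverse of a Peano curve.

\bigskip

\noindent The next theorem shows that, for $d=2$, such a $g$ must be discontinuous. It also shows that excluding atoms does not remove degeneracy.

\begin{thm}\label{t5}
Let $\mathcal{X}=[0,1]^d$ with $d\geq2$. For every continuous $K$ there is a degenerate $P$ such that $P(B)\leq C_d\,r^{d-1}$ for every ball $B$ of radius $r$, where $C_d$ depends only on $d$. The exponent $d-1$ cannot be increased: for the radial kernels of Theorem \ref{t3}, every degenerate $P$ gives positive mass to a $C^1$ hypersurface.
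\end{thm}

\noindent Finally, the effect of degeneracy on the level can be as large as possible.

\begin{thm}\label{t6}
Assume that $\sum_{a\in I_j}k_a=n_j$ for all $j$, or that $g=0$ and $\sum_{a\in I_j}k_a\leq n_j$ for all $j$. Let $t>0$. If $P$ is degenerate and is not a Dirac mass, then
\begin{equation}\label{size}
\limsup_{n\to+\infty}P^{\otimes n}(S_n\leq t)\leq C(1+t^2)\frac{\Vert\Sigma_P\Vert_{\mathrm{HS}}^2}{(\tr\Sigma_P)^2},
\end{equation}
where $C$ depends only on the $\rho_j$ and the weights. If $\varphi(\mathcal{X})$ is not totally bounded, there are finitely supported degenerate distributions for which the right-hand side is arbitrarily small.
\end{thm}

\noindent The last assertion applies to Gaussian and Laplace kernels on $\mathbb{R}^d$, $d\geq1$, with alternating weights.

\bigskip

\noindent\textbf{Remark 3.} Proposition \ref{p1} and Theorems \ref{t2} to \ref{t5} use the weights only through properties (W1) to (W3) below. They therefore hold for every weighting of pairs of observations with these properties, for instance after the diagonal terms are deleted. They do not concern permutation tests, the linear-time statistic of Gretton et al. (2012), whose pair weights are unbounded, or the cross-MMD of Shekhar et al. (2022), which is studentized differently.

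\section{Proofs}

\noindent The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

\subsection{Preliminary results}

\noindent We have $\Tn=n^{-2}\sum_{a,b}w_{ab}K(Z_a,Z_b)$ where, for $a\in I_j$ and $b\in I_\ell$,
\[
w_{ab}=\frac{1+(s-2)\pi_j}{\pi_j^2}\ \text{ if }j=\ell,\qquad w_{ab}=-\frac{k_a}{\pi_j}-\frac{k_b}{\pi_\ell}\ \text{ if }j\neq\ell .
\]
Put $c_a=2n^{-1}\sum_bw_{ab}$. By $(\mathscr{A}_3)$, $c_a=2(1-k_a)(1-\pi_j)/\pi_j+O(1/n)$ uniformly in $a\in I_j$. These formulas and the definition of $\Tn$ give:

\medskip
\noindent(W1) The $w_{ab}$ are symmetric and uniformly bounded.

\noindent(W2) $n^{-1}\sum_ac_a^2\to\alpha^2>0$.

\noindent(W3) If $\epsilon_a=\epsilon^{(j)}\in[-1,1]$ for all $a\in I_j$ and all $j$, then
\[
\frac1{n^2}\sum_{a,b}w_{ab}\epsilon_a\epsilon_b=\sum_{j}\sum_{\ell\neq j}\pi_\ell\big(\epsilon^{(j)}-\epsilon^{(\ell)}\big)^2+O(1/n).
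\]

\noindent For a probability measure $P$, put $\mathcal{E}=\int u_P\,dP$, $\bar u=u_P-\mathcal{E}$ and $e=\varphi-\int\varphi\,dP$. These are bounded uniformly in $P$, and for all $x,y$,
\begin{equation}\label{hoef}
K(x,y)=\mathcal{E}+\bar u(x)+\bar u(y)+\langle e(x),e(y)\rangle .
\end{equation}
Write $e_a=e(Z_a)$ and $\bar e=n^{-1}\sum_ae_a$. Define $U,V\in\mathbb{R}^n$ by $U_a=\bar u(Z_a)$ and $V_a=\langle e_a,\bar e\rangle$. Let $\Pi$ be the orthogonal projection of $\mathbb{R}^n$ that subtracts the mean on each block $I_j$. Whatever the distribution of the data, (\ref{hoef}) gives $S_n=A_n/(\alpha_nB_n)$ with
\begin{equation}\label{dec}
A_n=n\Tn=b_n+L_n+R_n,\qquad B_n=\sqrt n\,\widehat\nu=|\Pi(U+V)|,
\end{equation}
\[
b_n=\frac{\mathcal{E}}n\sum_{a,b}w_{ab},\qquad L_n=\sum_ac_aU_a,\qquad R_n=\frac1n\sum_{a,b}w_{ab}\langle e_a,e_b\rangle .
\]
By (W3) with $\epsilon_a=1$, we have $|b_n|\leq C$. Under $P$, the variables $\langle e_a,e_b\rangle$, $a<b$, are centred, have variance $\Vert\Sigma_P\Vert^2_{\mathrm{HS}}$, and are uncorrelated with each other and with every function of one observation. Hence
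\begin{equation}\label{mom}
\begin{gathered}
\E R_n=\frac{\tr\Sigma_P}n\sum_aw_{aa},\qquad \operatorname{Var}R_n\leq2\max_{a,b}w_{ab}^2\,\Vert\Sigma_P\Vert_{\mathrm{HS}}^2+\frac Cn,\\
\E|V|^2\leq\Vert\Sigma_P\Vert_{\mathrm{HS}}^2+\frac Cn .
\end{gathered}
\end{equation}

\begin{lem}\label{l1}
Suppose that, along a subsequence, $n\nu^2(P_n)$ is bounded and the largest eigenvalue $\theta_n$ of $\Sigma_{P_n}$ is bounded away from $0$. Then, under $P_n$, $S_n$ does not converge to $\mathcal{N}(0,1)$ along this subsequence.
\end{lem}

\noindent\textit{Proof.} We show that the upper tail of $S_n$ is too heavy. Use (\ref{dec}) with $P=P_n$. Let $\xi$ be a unit eigenvector for $\theta_n$, and let $f=\langle e,\xi\rangle$. Let $\epsilon_a$ equal $\pi_2$ on $I_1$, $-\pi_1$ on $I_2$ and $0$ elsewhere, so that $\sum_a\epsilon_a=0$. Fix $h\geq1$. Let $\mathbb{Q}$ be the law under which the $Z_a$ are independent, with densities $1+h\epsilon_af/\sqrt n$ with respect to $P_n$. For large $n$ these densities lie in $[0,2]$. The constants below do not depend on $h$.

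Under $\mathbb{Q}$, $e_a$ has mean $\mu_a=h\epsilon_a\theta_n\xi/\sqrt n$. With $e_a'=e_a-\mu_a$,
\[
R_n=\frac{h^2\theta_n^2}{n^2}\sum_{a,b}w_{ab}\epsilon_a\epsilon_b+\frac2n\sum_a\Big\langle e_a',\sum_bw_{ab}\mu_b\Big\rangle+\frac1n\sum_{a,b}w_{ab}\langle e_a',e_b'\rangle .
\]
By (W3), the first term is at least $ch^2$ for large $n$. The second has second moment at most $Ch^2$, since $\Vert\sum_bw_{ab}\mu_b\Vert\leq Ch\sqrt n$. The third has second moment at most $C$. Furthermore,
\[
|\E_{\mathbb{Q}}L_n|\leq Ch\sqrt n\,\nu(P_n)\leq Ch,\qquad \operatorname{Var}_{\mathbb{Q}}L_n\leq Cn\nu^2(P_n)\leq C .
\]
Since $\sum_a\mu_a=0$, we also have
\[
\E_{\mathbb{Q}}B_n^2\leq2\E_{\mathbb{Q}}|U|^2+Cn\,\E_{\mathbb{Q}}\Vert\bar e\Vert^2\leq C.
\]
By Markov's inequality, $A_n\geq ch^2-Ch$ and $B_n\leq C$ hold together with $\mathbb{Q}$-probability at least $1/2$. So $\mathbb{Q}(S_n>ch^2)\geq1/2$ for each large $h$ and all large $n$. The likelihood ratio has second moment $\prod_a(1+h^2\epsilon_a^2\theta_n/n)\leq \exp(Ch^2)$ under $P_n^{\otimes n}$. The Cauchy--Schwarz inequality therefore gives
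\[
\liminf_nP_n^{\otimes n}(S_n>ch^2)\geq\tfrac14\exp(-Ch^2).
\]
For large $h$, this exceeds $1-\Phi(ch^2)$. \hfill$\Box$

\bigskip

\noindent The next lemma produces nearly degenerate distributions. Its proof adapts the monotonicity trick of Struwe (1988), which consists in differentiating an optimal value with respect to a parameter. For $h\in\mathcal{H}$, put
\[
q_h(x)=\langle\varphi(x),h\rangle-\tfrac12\Vert h\Vert^2+g(x)=\tfrac12\big\{K(x,x)-\Vert\varphi(x)-h\Vert^2\big\},
\]
and let $t_1=\frac12\sup_xK(x,x)$. If $h=\int\varphi\,dP$, then $u_P-q_h$ is constant on $\mathcal{X}$.

\begin{lem}\label{l2}
Let $\delta,\varepsilon,p>0$, $t_0\in\mathbb{R}$ and $h_0\in\mathcal{H}$ satisfy $\lambda(q_{h_0}\geq t_0+\delta)\geq p$. Then there are $t>t_0$ and a probability measure $P$ such that, with $h=\int\varphi\,dP$,
\[
P(t\leq q_h\leq t+\delta)=1,\qquad P\leq\frac{(1+\varepsilon)(t_1-t_0)}{p\,\delta}\,\lambda .
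\]
In particular, $|\bar u|\leq\delta$ holds $P$-almost surely, and $\nu(P)\leq\delta/2$.
\end{lem}

\noindent\textit{Proof.} Choose a $C^1$ function $G$ equal to $0$ on $]-\infty,0]$ and to $1$ on $[\delta,+\infty[$, with $0\leq G'\leq(1+\varepsilon)/\delta$. Put
\[
F(t,h)=\int G(q_h-t)\,d\lambda,\qquad W(t)=\sup_{h\in\mathcal{H}}F(t,h).
\]
The functions $F(\cdot,h)$ have a common Lipschitz constant, so $W$ is Lipschitz. Moreover $t_0<t_1$, $W(t_0)\geq p$ and $W(t_1)=0$. Hence there is $t\in]t_0,t_1[$ at which $W$ is differentiable and $-W'(t)\geq p/(t_1-t_0)$.

The function $F(t,\cdot)$ is nonnegative and vanishes outside a ball. It is sequentially weakly upper semicontinuous by Fatou's lemma, because each $h\mapsto q_h(x)$ is so and $G$ is bounded, continuous and nondecreasing. It therefore attains its maximum at some $h$. Differentiating in $h$ gives
\begin{equation}\label{crit}
\int G'(q_h-t)\,(\varphi-h)\,d\lambda=0 .
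\end{equation}
The function $W-F(\cdot,h)$ is nonnegative and vanishes at $t$, so its derivative at $t$ is zero. Thus
\[
D:=\int G'(q_h-t)\,d\lambda=-W'(t)\geq\frac p{t_1-t_0}.
\]
Let $P$ have density $G'(q_h-t)/D$ with respect to $\lambda$. By (\ref{crit}), $\int\varphi\,dP=h$. The other assertions follow from the properties of $G'$. \hfill$\Box$

\subsection{Proof of Proposition \ref{p1}}

\noindent(i) Write $\nu=\nu(P_n)$. By (\ref{dec}) and (\ref{mom}), $A_n=L_n+O_P(1)$ and $B_n=|\Pi U|+O_P(1)$. The summands of $L_n$ are independent, centred and uniformly bounded, and $\operatorname{Var}L_n\sim\alpha^2n\nu^2\to+\infty$. Lindeberg's theorem gives $A_n/(\alpha\sqrt n\,\nu)\cvd\mathcal{N}(0,1)$. Next, $|U|^2/(n\nu^2)$ has mean $1$ and variance at most $C/(n\nu^2)$, while $|U|^2-|\Pi U|^2$ is nonnegative with mean $s\nu^2$. Hence $B_n/(\sqrt n\,\nu)\to1$ in probability, and (i) follows.

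\noindent(ii) Apply (i) if $\nu(P)>0$, and Lemma \ref{l1} if $\nu(P)=0$.

\subsection{Proof of Theorem \ref{t2}}

\noindent(i) Let $\delta>\kappa/\{2(M-1)\}$. Apply Lemma \ref{l2} with $h_0=0$, $t_0=\inf g-\delta$ and $p=1$. The density bound is $(1+\varepsilon)\{1+\kappa/(2\delta)\}$, which is at most $M$ for small $\varepsilon$. The infimum is therefore at most $\delta/2$, and we let $\delta$ decrease to $\kappa/\{2(M-1)\}$.

\medskip

\noindent(ii) Suppose that $\Delta_n(M_n)\to0$ and that $M_n\geq c\sqrt n$ along a subsequence. We work along this subsequence and extract further ones when needed. We shall contaminate a nearly degenerate distribution by a few outliers, and deduce that the bounded numbers $c_a$ have an asymptotically normal empirical distribution.

\medskip
\noindent\textit{Step 1: a nearly degenerate distribution.} Put
\[
t_*=\sup_h\int q_h\,d\lambda=\frac12\int K(x,x)\,d\lambda(x)-\frac12\tr\Sigma_\lambda .
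\]
Since $\Sigma_\lambda\neq0$, we have $K(x,x)/2>t_*$ on a set of positive $\lambda$-measure. Also, $K(x,x)/2$ is the supremum of $q_h(x)$ over a countable dense set of $h$. So there are $h_0$ and $\eta>0$ such that $p=\lambda(q_{h_0}\geq t_*+2\eta)>0$.

Apply Lemma \ref{l2} with $t_0=t_*+\eta$, $\varepsilon=1$ and $\delta=C_0/\sqrt n$, where $C_0$ is a large constant. For large $n$ we obtain $P_n\leq\frac12M_n\lambda$, whose centred potential $\bar u_n=q_h-\int q_h\,dP_n$ satisfies
\begin{equation}\label{un}
|\bar u_n|\leq C_0/\sqrt n\quad P_n\text{-a.s.},\qquad\int\bar u_n\,d\lambda\leq-\eta .
\end{equation}
We may assume that $n\nu^2(P_n)$ converges to some $\tau^2\geq0$. Since $P_n\in\mathscr{P}_{M_n}$, Lemma \ref{l1} forces $\theta_n\to0$. Hence $\Vert\Sigma_{P_n}\Vert^2_{\mathrm{HS}}\leq\theta_n\tr\Sigma_{P_n}\to0$.

\medskip
\noindent\textit{Step 2: outliers.} The $\bar u_n$ are uniformly bounded on $\mathcal{X}$, so (\ref{un}) gives $\lambda(-C\leq\bar u_n\leq-\eta/2)\geq c$. Cut $[-C,-\eta/2]$ into $\lceil\sqrt n\,\rceil$ equal intervals. One of them, say $H_n$, satisfies $\lambda(\bar u_n\in H_n)\geq c/\sqrt n$. We may assume that both endpoints of $H_n$ converge to some $v<0$. Let $Q_n$ be $\lambda$ conditioned on $\{\bar u_n\in H_n\}$. Then $Q_n\leq C\sqrt n\,\lambda$, so for large $n$ and all $z\in]0,1[$,
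\[
(1-z/n)P_n+(z/n)Q_n\in\mathscr{P}_{M_n}.
\]
In \textsl{model $N$}, we draw the observations at $N$ uniformly chosen positions from $Q_n$, and the others from $P_n$. Let $F_{n,N}(t)$ be the probability that $S_n\leq t$ in this model. By a diagonal extraction, $F_{n,N}(t)$ converges to some $F_N(t)$ for every $N$ and every rational $t$. Sampling from the mixture amounts to using model $N$ with $N$ binomial with parameters $n$ and $z/n$. This binomial law converges in total variation to a Poisson law, so
\[
\sum_{N\geq0}\frac{z^N}{N!}F_N(t)=\exp(z)\,\Phi(t)\qquad\text{for all }z\in]0,1[.
\]
Comparing coefficients gives $F_N(t)=\Phi(t)$. Thus $S_n\cvd\mathcal{N}(0,1)$ in each model.

\medskip
\noindent\textit{Step 3: comparison of models $1$ and $2$.} Start from model $0$, and let $J_1,J_2$ be independent and uniform on $\{1,\dots,n\}$. Replacing $Z_{J_1}$ by an independent draw from $Q_n$ gives model $1$. Then replacing $Z_{J_2}$ in the same way gives model $2$, apart from the event $J_1=J_2$, which has probability $1/n$. In all three models we use (\ref{dec}) with $P=P_n$.

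In model $0$, $|V|=o_P(1)$ by (\ref{mom}) and Step 1. A replacement changes $\bar e$ by $O(1/n)$. It thus changes one coordinate of $V$ by $O_P(n^{-1/2})$ and each of the others by $O(1/n)$. So $|V|=o_P(1)$ in all three models. In model $0$, $|U|^2$ has mean tending to $\tau^2$ and variance at most $C_0^4/n$. Hence $|U|^2\to\tau^2+Nv^2$ in probability in model $N$. The sums $\sum_{a\in I_j}U_a$ are $O_P(1)$, so $|U|^2-|\Pi U|^2=o_P(1)$. Consequently $B_n^2\to\tau^2+Nv^2$ in probability. By Step 2, the value $A_n^{(N)}$ of $A_n$ in model $N$ satisfies
\begin{equation}\label{AN}
A_n^{(N)}\cvd\mathcal{N}\big(0,\alpha^2(\tau^2+Nv^2)\big),\qquad N=1,2 .
\end{equation}

If $J_1\neq J_2$, the second replacement changes $L_n$ by $v\,c_{J_2}+o(1)$. It changes $R_n$ by at most
\[
\frac Cn\Big(1+\Big\Vert\sum_{b\neq J_2}w_{J_2b}\,e_b\Big\Vert\Big)=O_P(n^{-1/2}),
\]
because, given $J_1$ and $J_2$, the summands are independent, bounded and, with one exception, centred. Therefore
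\[
A_n^{(2)}=A_n^{(1)}+v\,c_{J_2}+o_P(1),
\]
where $c_{J_2}$ is independent of $A_n^{(1)}$. Taking characteristic functions and using (\ref{AN}), we obtain $c_{J_2}\cvd\mathcal{N}(0,\alpha^2)$. This is impossible, since $\alpha>0$ and the $c_a$ are uniformly bounded.

\subsection{Proof of Theorem \ref{t3}}

\noindent Constants in this proof depend only on $\psi$ and $d$. Let $c_1=\min(-\psi')>0$. Let $Y,Y'$ be independent with law $P$, and put $u=u_P$ and $\sigma^2=\E|Y-Y'|^2$. We have $\nabla u(x)=2\,\E\{\psi'(|x-Y|^2)(x-Y)\}$. By symmetry in $Y$ and $Y'$, every probability measure $P$ on the cube satisfies
\begin{equation}\label{vir}
\E\{Y\cdot\nabla u(Y)\}=\E\{\psi'(|Y-Y'|^2)\,|Y-Y'|^2\}\leq-c_1\sigma^2 .
\end{equation}
We claim that there are constants $\eta,C_1>0$ such that, for every $P$, some Borel set $D$ satisfies
\begin{equation}\label{band}
P(D)\geq\eta,\qquad\lambda\big(D\cap\{|u-\mathcal{E}|\leq\delta\}\big)\leq C_1\delta\quad\text{for all }\delta>0 .
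\end{equation}

First suppose that $\sigma\leq\sigma_0$, where $\sigma_0$ is a small constant. The map
\[
x\mapsto\E\{Y\psi'(|x-Y|^2)\}\big/\E\{\psi'(|x-Y|^2)\}
\]
sends the cube continuously into itself. By Brouwer's theorem it has a fixed point $x_*$, and $\nabla u(x_*)=0$. Since $x_*$ is an average of $Y$ with bounded weights, $\E|Y-x_*|\leq C\sigma$. The function $x\mapsto u(x)-\psi(|x-x_*|^2)$ thus has zero gradient at $x_*$ and, as $\psi$ is $C^3$, a Hessian bounded by $C\sigma$. If $\sigma_0$ is small enough, it follows that
\[
(x-x_*)\cdot\nabla u(x)\leq(-2c_1+C\sigma)|x-x_*|^2\leq-c_1|x-x_*|^2
\]
on the cube. Along each ray from $x_*$, with $r=|x-x_*|$, we get $\partial_ru\leq-c_1r$, whence
\[
\int r\,\mathbf{1}\{|u-\mathcal{E}|\leq\delta\}\,dr\leq2\delta/c_1.
\]
As $d\geq2$, we have $r^{d-1}\leq Cr$. Integration in polar coordinates gives (\ref{band}) with $D=[0,1]^d$.

Now suppose that $\sigma>\sigma_0$. By (\ref{vir}), $\E|\nabla u(Y)|\geq c_1\sigma_0^2/\sqrt d$. Since $|\nabla u|\leq C$, there is a constant $\eta\in]0,1]$ such that $D=\{|\nabla u|\geq\eta\}$ has $P(D)\geq\eta$. The Hessian of $u$ is bounded, so the cube can be cut into a bounded number of subcubes on each of which $\nabla u$ varies by at most $\eta/(2\sqrt d)$. On a subcube that meets $D$, one partial derivative of $u$ has constant sign and modulus at least $\eta/(2\sqrt d)$. Fubini's theorem on each such subcube gives (\ref{band}).

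If $P\in\mathscr{P}_M$, then (\ref{band}) and Chebyshev's inequality give
\[
\eta\leq\nu^2(P)/\delta^2+C_1M\delta.
\]
Taking $\delta=\eta/(2C_1M)$ yields $\nu(P)\geq c/M$. For the kernel on $[0,1]$, we have $|u(x)-u(y)|\geq|x-y|$, so $\nu^2(P)\geq\operatorname{Var}Y\geq1/(12M^2)$.

In both cases, if $M_n=o(\sqrt n)$, Proposition \ref{p1}(i) applies to every sequence $P_n\in\mathscr{P}_{M_n}$. Since $\Phi$ is continuous, this gives $\Delta_n(M_n)\to0$. The converse is Theorem \ref{t2}(ii).

\subsection{Proof of Theorem \ref{t4}}

\noindent Put $f(x)=K(x,x)$.

\medskip

\noindent(i) By Proposition \ref{p1}(ii), $K$ is regular if and only if every degenerate distribution is a Dirac mass. Suppose that (\ref{min}) fails at $(x,y)$. Then $x\neq y$, and for $P=p\delta_x+(1-p)\delta_y$,
\[
u_P(x)-u_P(y)=p\{f(x)-K(x,y)\}-(1-p)\{f(y)-K(x,y)\}.
\]
Both braces are positive, so this vanishes for some $p\in]0,1[$. Thus $K$ is not regular.

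Conversely, assume (\ref{min}) and let $P$ be degenerate. The set $D=\{u_P=\mathcal{E}\}$ has probability one. Choose $x_i\in D$ with $f(x_i)\to\sup_Df$. Then
\[
\mathcal{E}=u_P(x_i)\geq\int\min\{f(x_i),f(y)\}\,dP(y)\longrightarrow\int f\,dP=\mathcal{E}+\tr\Sigma_P,
\]
where the last equality comes from (\ref{hoef}). Hence $\Sigma_P=0$, and $P$ is a Dirac mass.

\medskip

\noindent(ii) Since $\Vert\varphi(x)-\varphi(y)\Vert^2=f(x)+f(y)-2K(x,y)$, condition (\ref{min}) is equivalent to
\begin{equation}\label{hol}
\Vert\varphi(x)-\varphi(y)\Vert^2\leq|f(x)-f(y)|\qquad\text{for all }x,y .
\end{equation}
As $g$ varies, $f=\Vert\varphi\Vert^2+2g$ ranges over all bounded measurable functions.

If (\ref{hol}) holds, then $f(x)\mapsto\varphi(x)$ is a well-defined $1/2$-H\"older map on the bounded set $f(\mathcal{X})$. Extend it to the closure of this set by continuity, and affinely across each bounded complementary interval. The extension is $1/2$-H\"older, with at most three times the constant. Rescaling its domain gives $\Gamma$.

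Conversely, suppose that $\Vert\Gamma(t)-\Gamma(t')\Vert^2\leq L|t-t'|$ and that the range of $\Gamma$ contains $\varphi(\mathcal{X})$. Put $f(x)=L\min\{t:\Gamma(t)=\varphi(x)\}$. This function is bounded and satisfies (\ref{hol}). It is measurable because $\{f\leq Lt\}=\varphi^{-1}(\Gamma([0,t]))$ and $\Gamma([0,t])$ is compact.

\medskip

\noindent(iii) If $d\leq\beta$, then $d\in\{1,2\}$, and there is a $1/d$-H\"older map from $[0,1]$ onto $[0,1]^d$: the identity, or Peano's curve (see Milne (1980)). Its composition with $\varphi$ has H\"older exponent $\beta/(2d)\geq1/2$, so (ii) applies. Conversely, (\ref{hol}) forces the values of $f$ at the $N^d$ points of a grid of mesh $1/N$ to be at least $cN^{-\beta}$ apart. Since $f$ is bounded, $(N^d-1)N^{-\beta}$ is bounded in $N$, so $d\leq\beta$.

\subsection{Proof of Theorem \ref{t5}}

\noindent Let $\lambda$ be Lebesgue measure on the cube, and let $B$ be a ball with centre $x$ and radius $r$. Given $y$ in the cube, the points $y'$ of the cube such that the segment $[y,y']$ meets $B$ form a set of volume at most $C(r/|y-x|)^{d-1}$. This is trivial if $|y-x|\leq2r$, and otherwise these points lie in a cone with apex $y$ and half-angle $\arcsin(r/|y-x|)$. Integrating in $y$, we find a constant $C_d$ such that
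\begin{equation}\label{seg}
\lambda\otimes\lambda\big\{(y,y'):[y,y']\cap B\neq\emptyset\big\}\leq\tfrac14C_d\,r^{d-1}.
\end{equation}
Let $\mathscr{C}$ be the set of probability measures on the cube that give mass at most $C_dr^{d-1}$ to every open ball of radius $r$, for all $r>0$. It is convex and weakly compact.

For a probability measure $P$, let $t_P$ be the smallest median of $u_P$ under $\lambda$, and put
\[
\mathscr{F}(P)=\Big\{Q\in\mathscr{C}:\int|u_P-t_P|\,dQ=0\Big\}.
\]
This set is convex. To see that it is nonempty, take $Y$ and $Y'$ independent and uniform on $\{u_P\leq t_P\}$ and $\{u_P\geq t_P\}$ respectively. Their densities are at most $2$. Let $Q$ be the law of the first point of $[Y,Y']$ at which $u_P=t_P$. By (\ref{seg}), $Q\in\mathscr{F}(P)$.

Since $K$ is uniformly continuous, $P\mapsto u_P$ is continuous from the weak topology to the uniform norm. Moreover $|t_P-t_{P'}|\leq\Vert u_P-u_{P'}\Vert_\infty$. So $\mathscr{F}$ has a closed graph. By the theorem of Fan (1952), a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space into itself, with closed graph and nonempty convex values, has a fixed point. Any $P\in\mathscr{F}(P)$ is degenerate and belongs to $\mathscr{C}$.

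For the last assertion, let $K$ be radial as in Theorem \ref{t3} and let $P$ be degenerate. We may assume that $P$ is not a Dirac mass and gives no mass to the faces of the cube. By (\ref{vir}), the set of interior points at which $u_P=\mathcal{E}$ and $\nabla u_P\neq0$ has positive probability. By the implicit function theorem, it is covered by countably many $C^1$ hypersurfaces, one of which must have positive mass. This excludes any bound $P(B)\leq Cr^{\beta}$ with $\beta>d-1$.

\subsection{Proof of Theorem \ref{t6}}

\noindent From the definition of $\Tn$,
\[
\frac1{n^2}\sum_{a,b}w_{ab}=2\sum_j(1-\pi_j)\Big(1-\frac1{n_j}\sum_{a\in I_j}k_a\Big).
\]
Since $\mathcal{E}\geq0$ when $g=0$, either assumption gives $b_n\geq0$. Under a degenerate $P$ we have $U=0$ almost surely, so $A_n\geq R_n$ and $B_n\leq|V|$. Since $w_{aa}\geq1$, (\ref{mom}) gives $\E R_n\geq\tr\Sigma_P$. Thus $S_n>t$ whenever $|R_n-\E R_n|$ and $t\alpha_n|V|$ are both less than $\frac12\tr\Sigma_P$. Markov's inequality and (\ref{mom}) give (\ref{size}).

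If $\varphi(\mathcal{X})$ is not totally bounded, it contains a sequence $\varphi(x_i)$ with no convergent subsequence. After extraction, $\varphi(x_i)$ converges weakly to some $z$, $\Vert\varphi(x_i)-z\Vert^2\to R>0$, and $K(x_i,x_i)\to f_\infty$. Fix $N\geq2$. By choosing $N$ terms successively far out in the sequence, we can make the Gram matrix of the vectors $\varphi(x_i)-z$ arbitrarily close to $R$ times the identity. Since
\[
2K(x,y)=K(x,x)+K(y,y)-\Vert\varphi(x)-\varphi(y)\Vert^2,
\]
each $K(x_i,x_j)$ is then arbitrarily close to $f_\infty-R\,\mathbf{1}\{i\neq j\}$. Consider the linear system in $(p_1,\dots,p_N,\mathcal{E})$ given by
\[
\sum_{j=1}^NK(x_i,x_j)p_j=\mathcal{E}\quad(1\leq i\leq N),\qquad\sum_{j=1}^Np_j=1 .
\]
For the limiting matrix, it is nonsingular and has the solution $p_j=1/N$. The actual system therefore has a positive solution arbitrarily close to this one, and $P=\sum_jp_j\delta_{x_j}$ is degenerate. Both $\tr\Sigma_P$ and $\Vert\Sigma_P\Vert_{\mathrm{HS}}^2$ are continuous functions of the $p_j$ and the Gram matrix. In the limiting configuration, the nonzero eigenvalues of $\Sigma_P$ are $N-1$ copies of $R/N$. We can thus make the ratio in (\ref{size}) at most $2/(N-1)$, and $N$ is arbitrary.

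\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Ahmad, I.A., 1993. Modification of some goodness-of-fit statistics to yield asymptotically normal null distributions. Biometrika 80, 466--472.

Balogoun, A.S.K., Nkiet, G.M., Ogouyandjou, C., 2021. Asymptotic normality of a generalized maximum mean discrepancy estimator. Statist. Probab. Lett. 169, 108961. (Our comments refer to the arXiv preprint of March 2020.)

Bilyk, D., Matzke, R.W., Vlasiuk, O., 2021. Positive definiteness and the Stolarsky invariance principle. arXiv:2110.04138.

Br\"uck, F., Fermanian, J.-D., Min, A., 2023. Distribution free tests for model selection based on maximum mean discrepancy with estimated parameters. arXiv:2305.07549.

Fan, K., 1952. Fixed-point and minimax theorems in locally convex topological linear spaces. Proc. Natl. Acad. Sci. USA 38, 121--126.

Gretton, A., Borgwardt, K.M., Rasch, M.J., Sch\"olkopf, B., Smola, A.J., 2012. A kernel two-sample test. J. Mach. Learn. Res. 13, 723--773.

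Makigusa, N., Naito, K., 2020. Asymptotic normality of a consistent estimator of maximum mean discrepancy in Hilbert space. Statist. Probab. Lett. 156, 108596.

Manfoumbi Djonguet, T.K., Mbina Mbina, A., Nkiet, G.M., 2022. Testing independence of functional variables by an Hilbert-Schmidt independence criterion estimator. arXiv:2206.11607.

Milne, S.C., 1980. Peano curves and smoothness of functions. Adv. Math. 35, 129--157.

Sejdinovic, D., Sriperumbudur, B., Gretton, A., Fukumizu, K., 2013. Equivalence of distance-based and RKHS-based statistics in hypothesis testing. Ann. Statist. 41, 2263--2291.

Shekhar, S., Kim, I., Ramdas, A., 2022. A permutation-free kernel two-sample test. Adv. Neural Inf. Process. Syst. 35.

Struwe, M., 1988. The existence of surfaces of constant mean curvature with free boundaries. Acta Math. 160, 19--64.

Wei, A., Jalali, M., Sutherland, D.J., 2025. Maximum mean discrepancy with unequal sample sizes via generalized U-statistics. arXiv:2512.13997.

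\endgroup
\end{document}
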